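\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hT}{\widehat T}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[A degree-robust basis for pointwise smoothing]{A Degree-Robust Basis for Pointwise Smoothing in High-Order Finite Element Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the two-level method for the Poisson equation that combines a piecewise linear auxiliary space with one pointwise Gauss--Seidel sweep on the finite element space of degree $k$. For shape-regular simplicial meshes in any dimension $d\ge2$, we construct an ordered, locally supported basis for which the method converges uniformly in both the mesh size and $k$. The shape functions depend only on $d$ and $k$, and no patch problems are solved on the mesh. We also prove, on meshes with an interior vertex, that this is impossible for bases that are linearly independent on each element, as conventional finite element bases are. For such bases the contraction number is at least $1-C/\log k$, and the best condition number of the additive method is of exact order $\log^2k$. For Lagrange bases the contraction number is at least $1-C/k^2$ whatever the nodes, and it equals $1-4^{-k+O(\log k)}$ for evenly spaced nodes.
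\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Algebraic multigrid methods tend to lose efficiency when they are applied directly to high-order finite element matrices. The auxiliary space method of Xu~\cite{Xu} offers a simple remedy: the piecewise linear problem on the same mesh is passed to an existing solver, and the remaining error is treated by pointwise Gauss--Seidel smoothing. Lee, Leng and Zhang~\cite{LLZ} analyzed this method for a fixed degree $k$, showed that it converges uniformly in the mesh size, and demonstrated its scalability on the Poisson and Stokes equations. Its weak point is the degree. Their iteration counts are about $7$, $11$ and $17$ for $k=2,3,4$, and a dependence on the degree is also observed for pointwise smoothers in other bases~\cite{Jomo}.

A pointwise smoother is determined by the basis and its ordering. We therefore ask whether some basis makes this method uniform in $k$. This is a form of the problem of selecting shape functions, studied by Babu\v{s}ka, Griebel and Pitk\"aranta~\cite{BGP}. Splittings into vertex, edge, face and interior functions give condition numbers $O(\log^2k)$ in two dimensions~\cite{BCMP} and on hexahedra~\cite{PW}; see~\cite{SC} for tetrahedra. Uniform bounds have been obtained from redundant splittings. Sch\"oberl, Melenk, Pechstein and Zaglmayr~\cite{SMPZ} solve overlapping problems on vertex patches, and Brubeck, Farrell, Kirby and Parker~\cite{BFKP} use precomputed shape functions to make these problems smaller. The bubble transform of Falk and Winther~\cite{FW} is a stable redundant splitting in every dimension, from which Hu and Winther~\cite{HW} built frames that are well conditioned in $L^2$. Pazner~\cite{Pazner} obtains uniform bounds on triangles through a larger fictitious space. For the mass matrix on triangles and tetrahedra, uniform nonredundant splittings are due to Ainsworth and Jiang~\cite{AJ2,AJ3}. For the stiffness matrix we know of no locally supported basis with a bound independent of $k$, even on triangular meshes.

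In this paper we construct such a basis in every dimension, and we show that no conventional basis has this property. We call a basis \emph{conventional} if, on each element, the basis functions that do not vanish identically are linearly independent. This includes every basis obtained by gluing the shape functions of a finite element in the usual way. Table~\ref{tab} lists the results. There $(1-1/K)^{1/2}$ is the contraction number of the two-level method, and $\kappa$ is the condition number of its additive version.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\centering
\caption{\rm Dependence on the degree for shape-regular simplicial meshes, $d\ge2$. The lower bounds assume an interior vertex and hold for every ordering. The upper bounds in the first two rows use the ordering of \S\ref{sec:rate}.}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Basis & $K$ & $\kappa$ & Theorem\\ \hline
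The basis of this paper & $\lesssim1$ & $\lesssim1$ & \ref{thm:main}\\
A suitable conventional basis & $\lesssim\log^2k$ & $\lesssim\log^2k$ & \ref{thm:conv}\\
Every conventional basis & $\gtrsim\log k$ & $\gtrsim\log^2k$ & \ref{thm:lowconv}\\
Every Lagrange basis & $\gtrsim k^2$ & $\gtrsim k^2$ & \ref{thm:lag}\\
Evenly spaced nodes & $4^{k+O(\log k)}$ & $4^{k+O(\log k)}$ & \ref{thm:equi}\\ \hline
\end{tabular}
\end{table}

The obstruction for conventional bases lies at the faces of codimension two. We remove it by splitting the polynomials on a facet into a stable \emph{direct} sum, with one summand for each such face. One summand per face is then extended over the whole patch around it. The total number of unknowns is unchanged, and the number that meet an element grows by a factor of at most $1+O(1/k)$. A separate argument orders the basis so that Gauss--Seidel loses no logarithm against Jacobi.

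We write $\|\cdot\|_0$, $\|\cdot\|_1$ and $|\cdot|_1$ for the $L^2$ norm, the $H^1$ norm and the $H^1$ seminorm, and $P^k$ for the polynomials of degree at most $k$. The notation $X\lesssim Y$ means $X\le CY$, where $C$ depends only on $d$ and the shape regularity of the mesh, and never on $k$. We write $X\simeq Y$ if $X\lesssim Y\lesssim X$.

The method is stated in \S\ref{sec:method}. We study polynomial traces in \S\ref{sec:trace} and use them in \S\ref{sec:split} to decompose the finite element space. The basis is completed and uniform convergence is proved in \S\ref{sec:rate}. The lower bounds follow in \S\ref{sec:lower}.

\section{The two-level method and its convergence rate identity}\label{sec:method}

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedron with a conforming, shape-regular simplicial mesh, which need not be quasi-uniform. The diameter of an element $T$ is $h_T$. A \emph{face} is a subsimplex of any dimension. \emph{Facets} and \emph{ridges} are the faces of codimension one and two. A face $f$ is \emph{interior} if $f\not\subset\partial\Omega$, and its \emph{patch} $\omega_f$ is the union of the elements containing it.

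For $k\ge2$, let $V_h$ and $V_H$ be the subspaces of $H^1_0(\Omega)$ consisting of piecewise polynomials of degree at most $k$ and $1$. We assume $V_h\ne V_H$. With $a(u,v)=\int_\Omega\nabla u\cdot\nabla v$ and a given functional $\ell$, we seek $u\in V_h$ such that $a(u,v)=\ell(v)$ for all $v\in V_h$. Let $\phi_1,\dots,\phi_{n_h}$ be an ordered basis of $V_h$. The following is Algorithm~2.1 of~\cite{LLZ}, with the basis left open.

\begin{algorithm}[Two-level Method]\label{alg}
One iteration updates $u\in V_h$ as follows.

{\bf Step 1.} Add to $u$ the function $w\in V_H$ with $a(w,v)=\ell(v)-a(u,v)$ for all $v\in V_H$.

{\bf Step 2.} For $i=1,\dots,n_h$, add to $u$ the function $\dfrac{\ell(\phi_i)-a(u,\phi_i)}{a(\phi_i,\phi_i)}\,\phi_i$.
\end{algorithm}

We identify functions with their coefficient vectors and write the stiffness matrix as $\sA=\sD+\sL+\sL^T$, with $\sD$ diagonal and $\sL$ strictly lower triangular. Define $K\ge1$ by $\|\mathsf E\|_\sA^2=1-1/K$, where $\mathsf E$ is the error transfer operator. The additive version is the preconditioner $\sB=\sD^{-1}+\mathsf I_{\mathsf P}\sA_H^{-1}\mathsf I_{\mathsf P}^T$, where $\mathsf I_{\mathsf P}$ is the inclusion of $V_H$ and $\sA_H$ is its stiffness matrix. It satisfies the standard identity
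\begin{equation}\label{eq:add}
(\sB^{-1}u,u)=\min_{v\in V_H}\big(\|u-v\|_\sD^2+\|v\|_\sA^2\big).
\end{equation}
Let $\kappa$ be the condition number of $\sB\sA$, and set
\[
\sM=(\sD+\sL)\sD^{-1}(\sD+\sL^T),\quad \Lambda=\lambda_{\max}(\sD^{-1}\sA),\quad
C_0=\sup_{u\ne0}\min_{v\in V_H}\frac{\|u-v\|_\sD^2}{\|u\|_\sA^2}.
\]
The first assertion below is known~\cite{XZ,FVZ}. The lemma remains valid with any proper subspace of $V_h$ in place of $V_H$.

\begin{Lemma}[Convergence Rate Identity]\label{lem:K}
We have
\begin{equation}\label{eq:K}
K=\sup_{u\ne0}\min_{v\in V_H}\frac{\|u-v\|_\sM^2}{\|u\|_\sA^2},\qquad K\ge \frac{C_0}4,\qquad \kappa\ge\Lambda C_0\ge C_0 .
\end{equation}
If $w$ is $\sM$-orthogonal to $V_H$, then
\begin{equation}\label{eq:twosided}
(4K)^{-1}\|w\|_\sA^2\le\|w\|_\sD^2\le4K\|w\|_\sA^2 .
\end{equation}
\end{Lemma}

\begin{proof}
After Step 1 the error $e$ has a residual $r=\sA e$ that annihilates $V_H$. Step 2 lowers its energy $(\sA^{-1}r,r)$ by $(\sM^{-1}r,r)$. These two quantities are the squared dual norms of $r$ for the quotient norms that $\sA$ and $\sM$ induce on $V_h/V_H$. This gives the identity. Next,
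\[
\tfrac12\big(\|w\|_\sD^2+\|w\|_\sA^2\big)=((\sD+\sL^T)w,w)\le\|w\|_\sM\|w\|_\sD .
\]
Hence $\|w\|_\sD\le2\|w\|_\sM$ and $C_0\le4K$. If $w$ is $\sM$-orthogonal to $V_H$, then $\|w\|_\sM^2\le K\|w\|_\sA^2$, and the same inequality gives both halves of \eqref{eq:twosided}. Finally, $\lambda_{\max}(\sB\sA)\ge\Lambda\ge1$, and $\lambda_{\min}(\sB\sA)\le1/C_0$ by \eqref{eq:add}.
\end{proof}

\section{Polynomial traces on the reference simplex}\label{sec:trace}

Let $\hT$ be the regular simplex with unit edges, vertices $x_0,\dots,x_d$ and barycentric coordinates $\lambda_i$. In this section norms are taken over $\hT$. We identify a face with its set of vertex indices. For a face $f\ne\hT$, possibly empty, put $\rho_f=1-\sum_{i\in f}\lambda_i$. If $f$ is nonempty and has codimension $c$, we write
\begin{equation}\label{eq:coord}
x=(1-r)p+rq,\qquad dx=\mathrm{const}\cdot(1-r)^{d-c}r^{c-1}\,dr\,dp\,dq,
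\end{equation}
where $r=\rho_f(x)$, $p\in f$, and $q$ lies in the opposite face. Let $Z_f$ consist of the polynomials of degree at most $k$ in the variables $\lambda_i$, $i\in f$, that are divisible by $\prod_{i\in f}\lambda_i$.

We use the averaging and cut-off operators of Falk and Winther~\cite{FW}, with the average taken over $T'=\{\min_i\lambda_i\ge\gamma\}$, $\gamma=1/(2d+2)$:
\[
\A_fu=\frac1{|T'|}\int_{T'}u\Big(\sum_{i\in f}\lambda_ix_i+\rho_f\,y\Big)dy,\qquad
\C_fu=\sum_{e\subseteq f}(-1)^{|f|-|e|}\frac{\rho_f}{\rho_e}\A_eu .
\]
The sum includes $e=\emptyset$. For a ridge $g$ of a facet $F$ and a polynomial $y$ on $F$, set
\[
\eta_g(y)=\Big(\int_F y^2/\rho_g\Big)^{1/2}.
\]
This number is finite exactly when $y$ vanishes on $g$.

\begin{Lemma}\label{lem:hardy}
Let $u$ be a polynomial and $f\ne\hT$ a face.
\begin{itemize}
\item[(a)] $\|\A_fu\|_0\lesssim\|u\|_0$ and $|\A_fu|_1+\|(u-\A_fu)/\rho_f\|_0\lesssim|u|_1$.
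\item[(b)] If $f$ is empty or has codimension at least three, then $\|u/\rho_f\|_0\lesssim\|u\|_1$.
\item[(c)] If $g$ is a ridge of the facet $F$, then
\[
\eta_g(u|_F)\lesssim\|u/\rho_g\|_0+|u|_1,\qquad \|u/\rho_g\|_0\lesssim\eta_g(u|_F)+|u|_1 .
\]
\end{itemize}
\end{Lemma}

\begin{proof}
(a) The points $z$ that enter $\A_fu(x)$ fill a set of volume $\simeq\rho_f(x)^d$. They satisfy $|z-x|\le\rho_f(x)$ and $\gamma\rho_f(x)\le\rho_f(z)\le\rho_f(x)$. Cover $\hT\setminus f$ by the nonempty sets $S=Q\cap\{x\in\hT:2^{-j-1}<\rho_f\le2^{-j}\}$, where $j\ge0$ and $Q$ is a dyadic cube of side $2^{-j}$. The sets
\[
S^*=\{z\in\hT:\ \operatorname{dist}(z,Q)\le2^{-j},\ \gamma2^{-j-1}\le\rho_f(z)\le2^{-j}\}
\]
are convex, have diameter $\lesssim2^{-j}$, and have bounded overlap. The Cauchy--Schwarz inequality gives $\|\A_fv\|_{0,S}\lesssim\|v\|_{0,S^*}$ for every $v\in L^2$. This proves the $L^2$ bound, and the gradient bound follows from $|\nabla\A_fu|\lesssim\A_f|\nabla u|$. Now let $v$ be $u$ minus its mean over $S^*$. The Poincar\'e inequality for convex sets gives $\|u-\A_fu\|_{0,S}\lesssim2^{-j}|u|_{1,S^*}$, and we sum the squares.

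(b) The empty face is trivial. Otherwise use \eqref{eq:coord} and Hardy's inequality $\int_0^{1/2}u^2r^{c-3}dr\lesssim\int_0^{1/2}(u_r^2+u^2)r^{c-1}dr$, which holds for $c\ge3$.

(c) Here $q$ runs over an edge, and $F$ corresponds to an endpoint $q_0$. For fixed $r$ and $p$, each of $u(q_0)^2$ and $\int u^2dq$ is at most twice the other plus $Cr^2\int|\nabla u|^2dq$. Multiply by $(1-r)^{d-2}/r$ and integrate.
\end{proof}

In particular, if $F$ and $F'$ are the two facets that contain $g$, then
\begin{equation}\label{eq:onezero}
u|_{F'}=0\quad\Longrightarrow\quad\eta_g(u|_F)\lesssim|u|_1 .
\end{equation}

\begin{Lemma}\label{lem:cut}
Let $f\ne\hT$ be a nonempty face, and let $u\in P^k$ vanish on $\partial f$ (no condition if $f$ is a vertex). Then $\C_fu\in Z_f$, $\C_fu=u$ on $f$, $\|\C_fu\|_0\lesssim\|u\|_0$, and
\[
\|\C_fu\|_1+\|(u-\C_fu)/\rho_f\|_0\lesssim\|u\|_1+\sum_{\text{ridges }g\subsetneq f}\|u/\rho_g\|_0 .
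\]
The sum is empty unless $f$ is a facet.
\end{Lemma}

\begin{proof}
The function $\A_eu$ is a polynomial of degree at most $k$ in $\lambda_i$, $i\in e$, and it equals $u$ on $e$. For $\emptyset\ne e\subsetneq f$ it is therefore divisible by $\rho_e$. So $\C_fu$ is a polynomial of degree at most $k$ in $\lambda_i$, $i\in f$, and on $f$ only the term $e=f$ remains. Where $\lambda_i=0$, $i\in f$, the terms $e$ and $e\cup\{i\}$ cancel. Thus $\C_fu\in Z_f$. The estimates follow from Lemma~\ref{lem:hardy}(a,b), since
\[
0\le\rho_f/\rho_e\le1,\quad|\nabla(\rho_f/\rho_e)|\lesssim1/\rho_e,\quad\|\A_eu/\rho_e\|_0\lesssim\|u/\rho_e\|_0+|u|_1 .\qedhere
\]
\end{proof}

For a facet $F$, let $Y(F)$ be the space of $y\in P^k(F)$ that vanish on all faces of $F$ of dimension at most $d-3$. For $d=2$ this is all of $P^k(F)$. We give it the Hilbert norm
\[
\|y\|_F=\min\{\|u\|_1:\ u\in P^k,\ u|_F=y\}.
\]
Let $y\in Y(F)$ have the minimal extension $u$, and let $g\subset F$ be a ridge. By Lemmas~\ref{lem:cut} and~\ref{lem:hardy}(c), the function $w=\C_gu\in Z_g$ satisfies
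\begin{equation}\label{eq:cut1}
\|w\|_1+\eta_g(y-w|_F)\lesssim\|y\|_F .
\end{equation}
Any other ridge $g'$ of $\hT$ lies in a facet $\{\lambda_i=0\}$ with $i\in g$, on which $w$ vanishes. So \eqref{eq:onezero} gives
\begin{equation}\label{eq:cut2}
\eta_{g'}(w|_{F'})\lesssim\|y\|_F\qquad\text{for all ridges $g'\ne g$ and facets $F'\supset g'$.}
\end{equation}

When two facets share a ridge $g$, the variables $\lambda_i$, $i\in g$, are coordinates on both. Let $\tau$ be the resulting transfer of polynomials from one facet to the other. By the symmetry of $\hT$, it preserves the space $Y$, its norm, and $\eta_g$. For $d=2,3$, liftings of the following kind are classical~\cite{BCMP,MS}.

\begin{Lemma}[Trace Norm]\label{lem:lift}
Let $y$ be continuous on $\partial\hT$, with $y_F:=y|_F\in Y(F)$ for all facets. Then $y$ has an extension in $P^k$, and the extension $\E y$ of least $H^1$ norm satisfies
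\[
\|\E y\|_1\simeq\sum_F\|y_F\|_F+\sum_{g=F\cap F'}\eta_g(y_F-\tau y_{F'}).
\]
\end{Lemma}

\begin{proof}
Denote the right-hand side by $R$. Let $u\in P^k$ be any extension. Then $\|y_F\|_F\le\|u\|_1$. The traces of $\A_gu$ on $F$ and $F'$ correspond under $\tau$, and $\eta_g(u-\A_gu)\lesssim|u|_1$ on both facets by Lemma~\ref{lem:hardy}(a,c). Hence $R\lesssim\|u\|_1$.

Conversely, for each ridge $g$ take $w_g\in Z_g$ as in \eqref{eq:cut1}, using one of the two facets at $g$. Let $z=y-\sum_gw_g$ on $\partial\hT$. By \eqref{eq:cut1} and \eqref{eq:cut2}, we have $\|z_F\|_F+\eta_g(z_F)\lesssim R$ whenever $g\subset F$; on the second facet at $g$ we use the term $\eta_g(y_F-\tau y_{F'})$ of $R$. In particular $z_F$ vanishes on $\partial F$. Its minimal extension $u_F$ satisfies $\|u_F/\rho_g\|_0\lesssim R$ for all ridges $g\subset F$, by Lemma~\ref{lem:hardy}(c). Lemma~\ref{lem:cut} now shows that $\sum_gw_g+\sum_F\C_Fu_F$ extends $y$ and has norm $\lesssim R$.
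\end{proof}

\section{A stable direct decomposition of the finite element space}\label{sec:split}

The cut-offs above give stable sums of subspaces, but a basis requires a direct sum. Direct decompositions of function spaces along a cell structure go back to Ciesielski and Figiel~\cite{CF}. Their operators do not preserve polynomials, and we use spectral projections instead.

\subsection{Splitting of a facet}

\begin{Lemma}\label{lem:two}
Let $X=X_1+X_2$ be finite-dimensional, and let $n_i$ be a Hilbert norm on $X_i$. There is a projection $Q$ on $X$, with range in $X_1$ and kernel in $X_2$, such that
\[
n_1(Qy)^2+n_2(y-Qy)^2\le2\min_{y=y_1+y_2,\ y_i\in X_i}\big(n_1(y_1)^2+n_2(y_2)^2\big).
\]
\end{Lemma}

\begin{proof}
For a functional $\xi$ on $X$, let $G_i(\xi)$ be the squared dual norm of $\xi|_{X_i}$. The form $G_1+G_2$ is positive definite. So there are coordinates in which $G_1=\sum t_j\xi_j^2$ and $G_2=\sum(1-t_j)\xi_j^2$, with $0\le t_j\le1$. By duality, $n_1(y)^2=\sum y_j^2/t_j$ and $n_2(y)^2=\sum y_j^2/(1-t_j)$. Here $0/0=0$, and $X_i$ is the set on which the corresponding sum is finite. The minimum in the statement equals $\sum y_j^2$. Let $Q$ retain the coordinates with $t_j\ge1/2$.
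\end{proof}

\begin{Lemma}[Facet Splitting]\label{lem:facet}
Let $F$ be a facet of $\hT$ with ridges $g_1,\dots,g_d$. There is a direct decomposition $Y(F)=U_1\oplus\dots\oplus U_d$ whose projections $\pi_j$ satisfy
\begin{equation}\label{eq:pi}
\|\pi_jy\|_F+\sum_{i\ne j}\eta_{g_i}(\pi_jy)\lesssim\|y\|_F .
\end{equation}
\end{Lemma}

\begin{proof}
Write $\eta_i=\eta_{g_i}$. Suppose that $Y(F)=U_1\oplus\dots\oplus U_{j-1}\oplus X$, that the projections $\pi_1,\dots,\pi_{j-1}$ satisfy \eqref{eq:pi}, and that the projection $P$ onto $X$ satisfies
\begin{equation}\label{eq:P1}
\|Pz\|_F+\sum_{i<j}\eta_i(Pz)\lesssim\|z\|_F .
\end{equation}
This is true for $j=1$. If $j=d$, we finish with $U_d=X$. Let $j<d$. Since $P=I-\sum_{l<j}\pi_l$, we also have
\begin{equation}\label{eq:P2}
\eta_i(Pz)\lesssim\eta_i(z)+\|z\|_F\qquad(i\ge j).
\end{equation}
Define
\[
n_1^2=\|\cdot\|_F^2+\sum_{i\ne j}\eta_i^2,\qquad n_2^2=\|\cdot\|_F^2+\sum_{i\le j}\eta_i^2,
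\]
and let $X_1,X_2$ be the subspaces of $X$ on which they are finite. For $y\in X$, let $w$ be the trace on $F$ of the function in \eqref{eq:cut1} with $g=g_j$. It vanishes on the other ridges of $F$, and hence belongs to $Y(F)$. We have $y=Pw+P(y-w)$, and \eqref{eq:cut1}, \eqref{eq:cut2}, \eqref{eq:P1} and \eqref{eq:P2} give
\[
n_1(Pw)+n_2(P(y-w))\lesssim\|y\|_F .
\]
Take $Q$ from Lemma~\ref{lem:two} and set $U_j=QX$. Then $\pi_j=QP$ satisfies \eqref{eq:pi}, and $(I-Q)P$ satisfies \eqref{eq:P1} with $j+1$ in place of $j$. The induction has $d$ steps, so the constants depend only on $d$.
\end{proof}

Since $y-\pi_jy=\sum_{i\ne j}\pi_iy$, it follows that
\begin{equation}\label{eq:pi2}
\eta_{g_j}(y-\pi_jy)\lesssim\|y\|_F .
\end{equation}
In particular, $\pi_jy$ equals $y$ on $g_j$ and vanishes on the other ridges.

\subsection{Splitting of $V_h$}

Number the vertices of the mesh. Identify each element with $\hT$, and each facet with one fixed facet of $\hT$, by the affine map that preserves the order of the vertices. This transfers $Y(F)$, $\|\cdot\|_F$, $\eta_g$ and $\E$ to the mesh, without scaling. Lemma~\ref{lem:facet} gives a space $U_g^F$ and a projection $\pi_g^F$ for every ridge $g$ of every facet $F$. The transfer $\tau$ is defined between any two facets at $g$. If we read the $\lambda_i$ as hat functions, then for an interior face $f$ the space $Z_f$ becomes a subspace of $V_h$ supported in $\omega_f$.

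Let $\|u\|_T$ be the $H^1(\hT)$ norm of the pullback of $u|_T$, and put
\[
\tn u^2=\sum_Th_T^{d-2}\|u\|_T^2\simeq\sum_T\big(|u|_{1,T}^2+h_T^{-2}\|u\|_{0,T}^2\big).
\]
In the manner of Scott and Zhang~\cite{SZ}, choose for each ridge $g$ a facet $F_g\supset g$, with $F_g\subset\partial\Omega$ if $g\subset\partial\Omega$. We define four kinds of subspaces of $V_h$, which we call \emph{blocks}. In (ii) and (iii) the traces not mentioned are zero, and the traces are extended into each element by $\E$.

\begin{itemize}
\item[(i)] For an interior face $f$ of dimension at most $d-3$, the block $W_f$ is the $H^1(\hT)$-orthogonal complement in $Z_f$ of the functions that vanish on $f$.
\item[(ii)] For an interior ridge $g$, let $W_g=\{R_gy:\ y\in U_g^{F_g}\}$, where $R_gy$ has the trace $\pi_g^F\tau y$ on every facet $F\supset g$.
\item[(iii)] For an interior facet $F$ and a ridge $g\subset F$ with $F\ne F_g$, let $W_{g,F}=\{R_Fy:\ y\in U_g^F,\ y|_g=0\}$, where $R_Fy$ has the trace $y$ on $F$.
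\item[(iv)] For an element $T$, let $W_T=P^k(T)\cap H^1_0(T)$.
\end{itemize}

The traces in (ii) fit together continuously, because all of them equal $y$ on $g$ and vanish on the other ridges. Lemma~\ref{lem:lift}, with \eqref{eq:pi2} at $g$ and \eqref{eq:pi} at the other ridges, gives on every element
\begin{equation}\label{eq:R}
\|R_gy\|_T\lesssim\|y\|_{F_g},\qquad\|R_Fy\|_T\lesssim\|y\|_F+\eta_g(y),
\end{equation}
for $y$ as in (ii) and (iii), respectively.

\begin{Theorem}[Stable Direct Decomposition]\label{thm:split}
The space $V_h$ is the direct sum of the blocks. The components $u_b$ of $u\in V_h$ satisfy $\sum_b\tn{u_b}^2\simeq\tn u^2$.
\end{Theorem}

\begin{proof}
The supports have bounded overlap, so $\tn u^2\lesssim\sum_b\tn{u_b}^2$. We construct the components in a bounded number of stages. At each stage we bound a component by the norms $\|\cdot\|_T$ of the current remainder on its patch. Elements of a patch have comparable sizes, so summation gives the reverse inequality. The remainder is always denoted by $u$.

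\emph{Faces of dimension $m=0,\dots,d-3$.} Suppose that $u$ vanishes on all faces of dimension less than $m$. For an interior $m$-face $f$, choose $T\supset f$, and let $u_f$ be the orthogonal projection of $\C_f(u|_T)$ onto $W_f$. Then $u_f=u$ on $f$, and $u_f$ vanishes on all other faces of dimension at most $m$. Its norm is the same on all elements of $\omega_f$, and is $\lesssim\|u\|_T$ by Lemma~\ref{lem:cut}. Subtract all the $u_f$. After the last of these stages, $u|_F\in Y(F)$ for every facet.

\emph{Ridges and facets.} Put $y_g^F=\pi_g^F(u|_F)$ and $N_g=\sum_{T\supset g}\|u\|_T$. If $F$ and $F'$ are the two facets of an element $T$ at $g$, then \eqref{eq:pi2} and Lemma~\ref{lem:lift} give
\[
\eta_g(y_g^F-\tau y_g^{F'})\lesssim\eta_g(u|_F-\tau u|_{F'})+\|u\|_T\lesssim\|u\|_T .
\]
Any two facets at $g$ are joined by a chain of elements of $\omega_g$. With $y_g=y_g^{F_g}$, we obtain $\eta_g(y_g^F-\tau y_g)\lesssim N_g$ for all $F\supset g$. By \eqref{eq:pi} and \eqref{eq:pi2}, the polynomial
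\[
z_g^F=y_g^F-\pi_g^F\tau y_g\in U_g^F\quad\text{satisfies}\quad\|z_g^F\|_F+\eta_g(z_g^F)\lesssim N_g .
\]
In particular it vanishes on $g$. Note that $y_g=0$ for a boundary ridge, and that $z_g^F=0$ if $F=F_g$ or $F\subset\partial\Omega$. Thus $u_g=R_gy_g$ and $u_{g,F}=R_Fz_g^F$ are either zero or members of the blocks (ii) and (iii). Their norms are $\lesssim N_g$ by \eqref{eq:R}. Their traces on a facet $F$ add up to $\sum_{g\subset F}y_g^F=u|_F$. What remains after subtracting them belongs to the blocks (iv).

\emph{Directness.} Suppose that $\sum_bu_b=0$. Restriction to faces of increasing dimension shows that the components (i) vanish. For an interior ridge $g$, write $u_g=R_gy$ and apply $\pi_g^{F_g}$ to the trace of the sum on $F_g$. There is no block $W_{g,F_g}$, so the result is $y$, and $u_g=0$. Applying the other projections $\pi_g^F$ shows that the components (iii) vanish. Then so do the components (iv).
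\end{proof}

\section{Convergence rate estimates}\label{sec:rate}

Theorem~\ref{thm:split} suffices for Jacobi smoothing. For Gauss--Seidel we must also bound the triangular part of the stiffness matrix, which in general costs a logarithm of the block size~\cite{GO,Oswald}. Oswald and Zhou~\cite{OZ} remove this logarithm for a given matrix by reordering, using the solution of the Kadison--Singer problem. We need one basis that serves all element shapes. We follow their idea of recursive partitioning, which becomes elementary because we may rotate the basis.

\begin{Lemma}[Ordering]\label{lem:order}
Let $S_1,\dots,S_r$ be symmetric operators of norm at most one on a finite-dimensional Euclidean space. There is an ordered orthonormal basis in which the strictly upper triangular part of every $S_i$ has norm at most $2r$.
\end{Lemma}

\begin{proof}
Define the width of $S_i$ on a subspace as the difference between the extreme eigenvalues of its compression. It does not increase on passing to a smaller subspace. Start with the whole space. At step $l=0,1,\dots$, let $i\equiv l+1\pmod r$. Replace each current subspace by the ordered pair of spectral subspaces of the compression of $S_i$ that belong to the eigenvalues up to, and above, the midpoint of its spectrum. Omit zero subspaces. This step at least halves the width of $S_i$. Hence before step $l$ all widths are at most $2\cdot2^{-\lfloor l/r\rfloor}$.

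After finitely many steps all compressions are scalar. Choose orthonormal bases in the final subspaces and list them in order. The strictly upper triangular part of any $S_i$ is the sum of the off-diagonal blocks created at the successive steps. The blocks created at one step act in mutually orthogonal subspaces. Subtracting a multiple of the identity shows that each has norm at most half the width on the subspace being split. The total is at most $\sum_{l\ge0}2^{-\lfloor l/r\rfloor}=2r$.
\end{proof}

We can now define the basis. Each block is parametrized by one of at most $3d$ reference spaces $X$. We give $X$ the norm $\|\cdot\|_1$ in cases (i) and (iv), the norm $\|\cdot\|_F$ in case (ii), and the norm $\|R_F\,\cdot\|_1$ in case (iii). On an element of its patch, the function $u_b$ with parameter $y\in X$ pulls back to $Jy$. The linear map $J:X\to P^k(\hT)$ depends only on $X$ and on the position of the face in the element, so the number of such maps is bounded in terms of $d$.

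We have $\|Jy\|_1\lesssim\|y\|_X$ by \eqref{eq:R}. The reverse inequality holds on at least one element of the patch; in case (ii), take an element containing $F_g$. Moreover, every $Jy$ vanishes on a facet of $\hT$, so $|Jy|_1\simeq\|Jy\|_1$. If $h_b$ is the diameter of the patch, then
\begin{equation}\label{eq:block}
a(u_b,u_b)\simeq\tn{u_b}^2\simeq h_b^{d-2}\|y\|_X^2 .
\end{equation}
On each $X$, apply Lemma~\ref{lem:order}, after scaling by a constant, to the symmetric forms
\begin{equation}\label{eq:forms}
(y,y')\mapsto\int_{\hT}\big(\partial_\alpha Jy\,\partial_\beta Jy'+\partial_\beta Jy\,\partial_\alpha Jy'\big)
\end{equation}
for all $J$ and all $1\le\alpha,\beta\le d$. This gives an ordered basis of each block. We list the blocks one after another, in any order. The resulting shape functions depend only on $d$ and $k$. They are computed once, from linear systems and symmetric eigenvalue problems on $\hT$.

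\begin{Theorem}[Uniform Convergence in $h$ and $k$]\label{thm:main}
Let $d\ge2$ and $k\ge2$, and let the mesh be as in \S\ref{sec:method}. The ordered basis just defined satisfies
\begin{equation}\label{eq:riesz}
\|u\|_\sD^2\simeq\sum_T\big(|u|_{1,T}^2+h_T^{-2}\|u\|_{0,T}^2\big)\qquad\forall\,u\in V_h,
\end{equation}
and
\[
K\lesssim1,\qquad\kappa\lesssim1 .
\]
Each basis function is supported in the patch of a face, and at most $\dim P^k(\hT)+Ck^{d-1}$ of them are nonzero on any element.
\end{Theorem}

\begin{proof}
By \eqref{eq:block}, the diagonal blocks of both $\sA$ and $\sD$ are spectrally equivalent to $h_b^{d-2}I$. Hence $\|u\|_\sD^2\simeq\sum_b\tn{u_b}^2$, and \eqref{eq:riesz} follows from Theorem~\ref{thm:split}. Bounded overlap gives $\Lambda\lesssim1$.

Consider the block matrix $\sD^{-1/2}\sL^T\sD^{-1/2}$. It has boundedly many nonzero blocks in each row and column. Its off-diagonal blocks are zero or full blocks of $\sD^{-1/2}\sA\sD^{-1/2}$, so they are bounded. A diagonal block of $\sA$ is a combination of boundedly many forms \eqref{eq:forms}, with coefficients of size $\lesssim h_b^{d-2}$. By Lemma~\ref{lem:order}, its strictly upper triangular part has norm $\lesssim h_b^{d-2}$. Therefore $\|\sD^{-1/2}\sL^T\sD^{-1/2}\|\lesssim1$, and $\|w\|_\sM\lesssim\|w\|_\sD$ for all $w$.

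Let $v\in V_H$ be the Scott--Zhang interpolant of $u\in V_h$. For all functions in $H^1_0(\Omega)$ it satisfies $\tn{u-v}+\|v\|_\sA\lesssim\|u\|_\sA$; see~\cite{SZ}. Thus
\[
\|u-v\|_\sM\lesssim\|u-v\|_\sD\lesssim\tn{u-v}\lesssim\|u\|_\sA .
\]
Now \eqref{eq:K} gives $K\lesssim1$, and \eqref{eq:add} gives $\lambda_{\min}(\sB\sA)\gtrsim1$. Also $\lambda_{\max}(\sB\sA)\le\Lambda+1$. Finally, an element meets one block (iv) and boundedly many other blocks, each of dimension $\lesssim k^{d-1}$.
\end{proof}

\begin{remark}[Conditioning of the Stiffness Matrix]\rm
On a quasi-uniform mesh of size $h$, \eqref{eq:riesz} and the Friedrichs inequality show that $\sD^{-1}\sA$ has condition number $\lesssim(\operatorname{diam}\Omega/h)^2$. This is the usual bound for linear elements, now valid for every $k$.
\end{remark}

\begin{Theorem}[A Conventional Basis]\label{thm:conv}
There is an ordered conventional basis, with shape functions depending only on $d$ and $k$, for which $K\lesssim\log^2k$ and $\kappa\lesssim\log^2k$.
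\end{Theorem}

\begin{proof}
Use the blocks (iv), and define $W_f$ as in (i) for all interior faces of dimension at most $d-1$. Choose the bases of the blocks by Lemma~\ref{lem:order}. Restriction to faces of increasing dimension shows that they are linearly independent on each element. The first stage of the proof of Theorem~\ref{thm:split} works unchanged for $m\le d-2$. For $m=d-1$, Lemma~\ref{lem:cut} requires the estimate
\begin{equation}\label{eq:loghardy}
\|u/\rho_g\|_0\lesssim\log k\,\|u\|_1\qquad\text{for $u\in P^k(\hT)$ with $u|_g=0$.}
\end{equation}
To prove it, fix $p\in g$ in \eqref{eq:coord} and consider the triangle $\Delta_p=\{r\le1/2\}$. These triangles are uniformly shape regular. Let $U=\max_{\Delta_p}|u|$. By Markov's inequality the gradient of $u|_{\Delta_p}$ is $\lesssim k^2U$. Hence $|u|\lesssim U\min(1,k^2r)$, and $\int_{\Delta_p}u^2/r^2\lesssim U^2\log k$. Also $|u|\ge U/2$ on a set of area $\gtrsim k^{-4}$, so that
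\[
U\lesssim k^{4/s}\|u\|_{L^s(\Delta_p)}\lesssim k^{4/s}\sqrt s\,\|u\|_{1,\Delta_p}\qquad(s\ge2).
\]
Take $s=2+\log k$ and integrate over $p$ to obtain \eqref{eq:loghardy}.

The logarithm enters only once, so $\sum_b\tn{u_b}^2\lesssim\log^2k\,\tn u^2$. The rest of the proof of Theorem~\ref{thm:main} applies with this factor.
\end{proof}

\begin{remark}[The Stokes Equation]\rm
Repeat the last construction with the $L^2$ norm, and include the boundary faces. Since $\C_f$ is bounded in $L^2$, no logarithm appears. This gives a conventional basis whose mass matrix is spectrally equivalent to its diagonal, uniformly in $k$ and in every dimension; compare~\cite{AJ2,AJ3}. Use it for the Hood--Taylor pressure, and use $\sB$ in the basis of Theorem~\ref{thm:main} for each velocity component. The spectral bounds for the block diagonal preconditioner~\cite{RW} then depend on $k$ only through the discrete inf-sup constant.
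\end{remark}

\section{Lower bounds for conventional bases}\label{sec:lower}

In this section the mesh has at least one interior vertex, and the ordering is arbitrary. The basis may depend on the mesh. Since $K,\kappa\ge1$, it suffices to prove lower bounds for large $k$.

\subsection{General conventional bases}

Test functions with a logarithmic profile are familiar from lower bounds for substructuring~\cite{BS}. Inequality \eqref{eq:twosided} lets us apply them to Gauss--Seidel in an arbitrary conventional basis.

\begin{Theorem}[Conventional Bases]\label{thm:lowconv}
Every conventional basis has $K\gtrsim\log k$ and $\kappa\gtrsim\log^2k$.
\end{Theorem}

\begin{proof}
Let $\mathcal G$ be a maximal family of interior ridges whose patches pairwise share no element. Every interior vertex lies in an interior ridge, so $\dim V_H\lesssim\#\mathcal G$. Fix an integer $\nu\lesssim1$ with $\nu\,\#\mathcal G>2\dim V_H$.

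Let $L=\lfloor\log_2(k-d+1)\rfloor$. Let $(s_l)_{l=0}^L$ belong to the span of the sequences $\sin(\pi il/L)$, $1\le i\le\nu$, and put
\[
\alpha_j=s_j-s_{j-1},\qquad\psi(r)=\sum_{j=1}^L\alpha_j(1-r)^{2^j}.
\]
Then $\psi(0)=0$, and the Euclidean norms satisfy $|s|\gtrsim L|\alpha|$. The formula $\int_0^1r(1-r)^ndr=1/((n+1)(n+2))$ gives
\[
\int_0^1r(\psi'^2+\psi^2)\,dr\lesssim\sum_{j,l}2^{-|j-l|}|\alpha_j\alpha_l|\lesssim|\alpha|^2 .
\]
For $2^{-l-1}\le r\le2^{-l}$ and $1\le l\le L$, we have $|\psi(r)-s_l|\lesssim\sum_j2^{-|j-l|}|\alpha_j|$. Hence, for large $k$,
\[
\int_0^{1/2}\psi^2\,\frac{dr}r\ge c|s|^2-C|\alpha|^2\gtrsim L^2|\alpha|^2 .
\]
By \eqref{eq:coord}, the function $u_g=\psi(\rho_g)\prod_{i\in g}\lambda_i\in Z_g$ therefore satisfies $\eta_g(u_g|_{F_g})\gtrsim\log k\,\|u_g\|_T$ for $T\supset g$. Choosing $\psi$ separately for each $g\in\mathcal G$, we obtain a space $S$ of functions $u=\sum_gu_g$, with $\dim S>2\dim V_H$.

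Let $P$ retain the coefficients of the basis functions supported in some $\omega_{F_g}$, $g\in\mathcal G$, and delete the others. In a conventional basis, a function that vanishes on an element involves only basis functions that vanish there. Since $u_g$ vanishes on all ridges, it is a sum of functions $u_F\in V_h$ supported in $\omega_F$, $F\supset g$. For $F=F_g$ we have $Pu_F=u_F$. For any other $F$, the function $Pu_F$ is supported in at most one element, and both $u_F$ and $Pu_F$ vanish on $F_g$. Thus $Pu_g$ is supported in $\omega_{F_g}$ and equals $u_g$ on $F_g$. By \eqref{eq:onezero},
\[
\|Pu\|_\sA^2\gtrsim\log^2k\,\|u\|_\sA^2\quad\text{for }u\in S,\qquad\text{whereas}\quad\|Pu\|_\sD\le\|u\|_\sD .
\]
Choose $0\ne u\in S$ such that both $u$ and $Pu$ are $\sM$-orthogonal to $V_H$. Then \eqref{eq:twosided} gives $\|Pu\|_\sA^2\le16K^2\|u\|_\sA^2$, so $K\gtrsim\log k$. If instead $u$ is $\sD$-orthogonal to $V_H$, then $\|Pu\|_\sA^2\le\Lambda C_0\|u\|_\sA^2$, so $\kappa\gtrsim\log^2k$.
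\end{proof}

\subsection{Lagrange bases}

A \emph{Lagrange basis} is a conventional basis with $\phi_i(z_j)=\delta_{ij}$ for some nodes $z_j$. In this case $\|w\|_\sD^2=\sum_i\sD_{ii}\,w(z_i)^2$. We assume nothing about the distribution of the nodes.

We shall use the following standard bound. If $\{p_j\}$ is an $L^2$-orthonormal basis of $P^k$ on a reference simplex of dimension $n$, then
\begin{equation}\label{eq:chris}
\sum_jp_j(x)^2\lesssim k^n\prod_i\lambda_i(x)^{-1/2}.
\end{equation}
Indeed, the left-hand side is the maximum of $p(x)^2/\|p\|_0^2$ over $P^k$. If $\lambda_0(x)$ is the largest coordinate, the simplex contains the box $0\le\lambda_i\le\lambda_i(x)+1/(n^2+n)$, $i\ge1$. On each side of this box, use the bound $L_j(t)^2\lesssim(t(1-t))^{-1/2}$ for the orthonormal Legendre polynomials on $(0,1)$.

\begin{Theorem}[Arbitrary Nodes]\label{thm:lag}
Every Lagrange basis has $K\gtrsim k^2$ and $\kappa\gtrsim k^2$.
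\end{Theorem}

\begin{proof}
We show that $C_0\gtrsim k^2$. Fix an element $T$ and identify it with $\hT$. The space $B_k=P^k\cap H^1_0(T)$ is spanned by $N\simeq k^d$ basis functions. Let $\mu$ be the measure with the masses $h_T^{2-d}\sD_{ii}$ at their nodes, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. By the definition of $C_0$,
\begin{equation}\label{eq:mu}
\|u\|_\mu^2\lesssim C_0|u|_1^2\qquad\text{if $u\in B_k$ is $\mu$-orthogonal to $P^1$.}
\end{equation}
On $B_k$ the trace of $\sA$ relative to $\sD$ is $N$. Hence every subspace of dimension at least $N/2$ contains a function $u\ne0$ with $|u|_1^2\lesssim\|u\|_\mu^2$. It therefore suffices to find such a subspace on which $\|u\|_\mu^2\lesssim C_0k^{-2}|u|_1^2$. Put $\beta=\prod_{i=0}^d\lambda_i$, and let $0<\delta\le1/4$ be a constant, fixed below in terms of $d$.

\emph{Step 1.} We claim that there are points $y_1,\dots,y_{d+1}\in\hT$ such that
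\[
\mu(\hT\setminus\Sigma)\le C_\delta C_0,\qquad\Sigma=\{\min_i\lambda_i<\delta\}\cup\bigcup_{j\le d+1}\{|x-y_j|\le2\delta\}.
\]
Partition $\{\min_i\lambda_i\ge\delta\}$ into finitely many cells of diameter at most $\delta'\le\delta$, and mark a point in each. Select a cell of largest mass, call its point $y_1$, and discard all cells whose points are within $\delta$ of $y_1$. Repeat. If the cells run out before $y_{d+2}$ is selected, the claim is trivial. Otherwise, let $m_*$ be the mass of the cell of $y_{d+2}$. The cells left after $d+1$ rounds have masses at most $m_*$, and the selected cells have masses at least $m_*$.

Let $q_j$ be the multiple of $\beta\prod_{l\le d+2,\,l\ne j}|x-y_l|^2$ with $q_j(y_j)=1$. Its Lipschitz constant is bounded in terms of $\delta$. There is a combination $u=\sum_{j\le d+2}c_jq_j$ with $\max|c_j|=1$ that is $\mu$-orthogonal to $P^1$. If $\delta'$ is small in terms of $\delta$, then $|u|\ge1/2$ on one selected cell. So \eqref{eq:mu} gives $m_*\le C_\delta C_0$, and the claim follows.

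\emph{Step 2.} The polynomial $\chi=\beta\prod_{j\le d+1}|x-y_j|^2$ has degree $3d+3$, and $0\le\chi\le\delta$ on $\Sigma$. Let $n=\lfloor\varepsilon k\rfloor$ and $k'=k-(3d+3)n$, where $\varepsilon=\varepsilon(d)>0$ is so small that $\dim B_{k'}\ge7N/8$ for large $k$. Consider $u=\chi^nw$, where $w\in B_{k'}$ is $\mu$-orthogonal to $P^1$. Wherever the $y_j$ lie, $\hT$ contains a ball of radius $c(d)$ on which $\chi\ge c(d)$. Polynomials of degree $k$ grow at most exponentially in $k$ from this ball to $\hT$. Hence $|w|_1\le C_1^k\|u\|_0$, with $C_1$ depending only on $d$. Fix $\delta$ so that $\delta^{\varepsilon/2}C_1\le1$. By \eqref{eq:mu},
\[
\int_\Sigma u^2d\mu\le\delta^{2n}\|w\|_\mu^2\lesssim C_0\|u\|_0^2 .
\]

\emph{Step 3.} By Step 1 and \eqref{eq:chris}, the form $\int_{\hT\setminus\Sigma}u^2d\mu$ on $P^k$ has trace $\lesssim C_0N$ relative to $\|\cdot\|_0^2$. It is therefore $\lesssim C_0\|u\|_0^2$ on a subspace of codimension at most $N/8$. Finally, divide $\hT$ into at most $N/8$ convex cells of diameter $\lesssim1/k$, and require $u$ to have mean zero on each. Then $\|u\|_0\lesssim k^{-1}|u|_1$. The functions of Step 2 that meet both requirements form a space of dimension at least $5N/8-d-1\ge N/2$. On this space $\|u\|_\mu^2\lesssim C_0k^{-2}|u|_1^2$.
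\end{proof}

Larger auxiliary spaces are suggested in~\cite{LLZ} as a possible improvement. If the degree is reduced by a fixed factor, they do not restore uniformity, even when the auxiliary problem is solved exactly.

\begin{Theorem}[Intermediate Spaces]\label{thm:inter}
Let $0<\theta<1$, and replace $V_H$ by the finite element space of degree $m$, where $1\le m\le\theta k$. Then every Lagrange basis has $K\gtrsim\log k$ and $\kappa\gtrsim k\log k$, with constants that also depend on $\theta$.
\end{Theorem}

\begin{proof}
Let $F$ be an interior facet of an element $T$, and let $t$ be the hat function of the opposite vertex. Norms on $F$ are taken on the reference facet. Put $n=\lfloor(1+\theta)k/2\rfloor$. The polynomials $y\in P^n(F)$ that vanish on $\partial F$ and are $L^2(F)$-orthogonal to $P^m(F)$ form a space of dimension $\gtrsim k^{d-1}$.

We first find a subspace of dimension $\gtrsim k^{d-1}$ on which $|y|_1\lesssim k\|y\|_0$. Let $F_\delta\subset F$ be the set where some barycentric coordinate of $F$ is less than $\delta$. By \eqref{eq:chris}, the form $\int_{F_\delta}p^2$ on $P^k(F)$ has trace at most $C\sqrt\delta\,k^{d-1}$. So it is at most $\frac12\int_Fp^2$ on a subspace of codimension at most $2C\sqrt\delta\,k^{d-1}$. Fix $\delta$ small, and require all first derivatives of $y$ to lie in this subspace. Then $|y|_1\lesssim|y|_{1,F\setminus F_\delta}\lesssim k\|y\|_0$. The last step applies the inequality $\int_{-1}^1(1-s^2)p'^2\le k(k+1)\int_{-1}^1p^2$ along lines.

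For such $y$, let $u\in Z_F$ be its homogeneous extension of degree $n$. In the coordinates \eqref{eq:coord} on $T$, it is $u=(1-t)^ny(p)$. Thus
\[
\|u\|_\sA^2\lesssim h_T^{d-2}\big(k\|y\|_0^2+k^{-1}|y|_1^2\big)\lesssim h_T^{d-2}k\|y\|_0^2 .
\]
Let $v$ be the $\sD$-orthogonal projection of $u$ onto $V_H$. Let $\chi(t)=\cos((k-n)\varphi)$, where $1-2t=\cos\varphi$. This Chebyshev polynomial is bounded by one. Hence $w=\chi(t)(u-v)$ belongs to $V_h$ and satisfies
\[
\|w\|_\sD^2\le\|u-v\|_\sD^2\lesssim C_0h_T^{d-2}k\|y\|_0^2 .
\]
For fixed $t$, the function $\partial_t(\chi v)$ is a polynomial of degree at most $m$ in $p$, and so it is orthogonal to $y$. Consequently
\[
\int_T|\nabla w|^2\gtrsim h_T^{d-2}\|y\|_0^2\int_0^{1/k}\big|\partial_t\big(\chi(t)(1-t)^n\big)\big|^2dt\gtrsim h_T^{d-2}k^2\log k\,\|y\|_0^2 .
\]
Here the derivative of $(1-t)^n$ contributes only $O(k)$, while
\[
\int_0^{1/k}\chi'^2dt\ge2(k-n)^2\int_0^{k^{-1/2}}\frac{\sin^2((k-n)\varphi)}{\varphi}\,d\varphi\gtrsim k^2\log k .
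\]
We have shown that $C_0\int_T|\nabla w|^2\gtrsim k\log k\,\|w\|_\sD^2$ on a space of dimension $\gtrsim k^{d-1}$. In particular $\Lambda C_0\gtrsim k\log k$. The trace of the form $\int_T|\nabla w|^2$ relative to $\sD$ is at most the number of basis functions that are nonzero on $T$, which is $\lesssim k^d$. Hence $C_0\gtrsim\log k$. Lemma~\ref{lem:K} gives both assertions.
\end{proof}

We end with the basis used in~\cite{LLZ}. Its rate reflects the known growth of the Lebesgue constant of the evenly spaced nodes~\cite{Bloom}.

\begin{Theorem}[Evenly Spaced Nodes]\label{thm:equi}
For the Lagrange basis with evenly spaced nodes and the piecewise linear space $V_H$, both $K$ and $\kappa$ lie between $k^{-C}4^k$ and $k^C4^k$.
\end{Theorem}

\begin{proof}
The shape functions are $\prod_j\binom{k\lambda_j}{\alpha_j}$ with $|\alpha|=k$. For $s\ge0$ we have $|\binom si|\le\binom{\lceil s\rceil}i$ if $i\le\lceil s\rceil$, and $|\binom si|\le1$ otherwise. So the shape functions are bounded by $2^{k+d+1}$. Inverse inequalities give $\|w\|_\sD^2\lesssim k^C4^k\tn w^2$. The matrix $\sD^{-1/2}\sA\sD^{-1/2}$ has $O(k^d)$ nonzero entries per row, each of modulus at most one. Hence $\Lambda\lesssim k^d$ and $\|w\|_\sM\lesssim k^d\|w\|_\sD$. The upper bounds now follow as in Theorem~\ref{thm:main}.

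For the lower bounds, take an interior edge with hat functions $\lambda_0,\lambda_1$, and on it three consecutive nodes $\lambda_1=j/k$ with $|j-k/2|\le2$. At the point $\lambda_1=1/(2k)$ of the edge, their basis functions have modulus
\[
\binom{k-1/2}{k-j}\left|\binom{1/2}j\right|\ge\binom{k-1}{k-j}\frac1{4j^2}\gtrsim2^kk^{-3}.
\]
By inverse inequalities, $\sD_{ii}\gtrsim h_T^{d-2}k^{-C}4^k$ for these nodes, where $T$ contains the edge. Let $u=\lambda_0\lambda_1$. For every $v\in V_H$, the second difference of $u-v$ at the three nodes equals $-2/k^2$. Thus $C_0\gtrsim k^{-C-4}4^k$, and Lemma~\ref{lem:K} applies.
\end{proof}

\section{Conclusions}

A piecewise linear auxiliary space and one pointwise Gauss--Seidel sweep suffice for convergence that is uniform in the mesh size and the degree on shape-regular simplicial meshes, provided that the basis is suitably chosen and ordered. On a mesh with an interior vertex, such a basis must give up linear independence on individual elements when $k$ is large. We have not optimized the constants or tested the basis numerically, and we do not claim that its shape functions are hierarchical or admit sum factorization. For conventional bases, the optimal order of $\kappa$ is $\log^2k$, while that of $K$ remains open between $\log k$ and $\log^2k$.

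\begin{thebibliography}{99}

\bibitem{AJ2} M. Ainsworth and S. Jiang, Preconditioning the mass matrix for high order finite element approximation on triangles, \emph{SIAM J. Numer. Anal.} 57 (2019), 355--377.

\bibitem{AJ3} M. Ainsworth and S. Jiang, Preconditioning the mass matrix for high order finite element approximation on tetrahedra, \emph{SIAM J. Sci. Comput.} 43 (2021), A384--A414.

\bibitem{BCMP} I. Babu\v{s}ka, A. Craig, J. Mandel and J. Pitk\"aranta, Efficient preconditioning for the $p$-version finite element method in two dimensions, \emph{SIAM J. Numer. Anal.} 28 (1991), 624--661.

\bibitem{BGP} I. Babu\v{s}ka, M. Griebel and J. Pitk\"aranta, The problem of selecting the shape functions for a $p$-type finite element, \emph{Internat. J. Numer. Methods Engrg.} 28 (1989), 1891--1908.

\bibitem{Bloom} T. Bloom, The Lebesgue constant for Lagrange interpolation in the simplex, \emph{J. Approx. Theory} 54 (1988), 338--353.

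\bibitem{BS} S. C. Brenner and L.-Y. Sung, Lower bounds for nonoverlapping domain decomposition preconditioners in two dimensions, \emph{Math. Comp.} 69 (2000), 1319--1339.

\bibitem{BFKP} P. D. Brubeck, P. E. Farrell, R. C. Kirby and C. Parker, Fast solvers for the high-order FEM simplicial de Rham complex, arXiv:2506.17406.

\bibitem{CF} Z. Ciesielski and T. Figiel, Spline bases in classical function spaces on compact $C^\infty$ manifolds, Part I, \emph{Studia Math.} 76 (1983), 1--58.

\bibitem{FVZ} R. D. Falgout, P. S. Vassilevski and L. T. Zikatanov, On two-grid convergence estimates, \emph{Numer. Linear Algebra Appl.} 12 (2005), 471--494.

\bibitem{FW} R. S. Falk and R. Winther, The bubble transform: a new tool for analysis of finite element methods, \emph{Found. Comput. Math.} 16 (2016), 297--328.

\bibitem{GO} M. Griebel and P. Oswald, On the abstract theory of additive and multiplicative Schwarz algorithms, \emph{Numer. Math.} 70 (1995), 163--180.

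\bibitem{HW} K. Hu and R. Winther, Well-conditioned frames for high order finite element methods, \emph{J. Comput. Math.} 39 (2021), 333--357.

\bibitem{Jomo} J. Jomo, O. Oztoprak, F. de Prenter, N. Zander, S. Kollmannsberger and E. Rank, Hierarchical multigrid approaches for the finite cell method on uniform and multi-level $hp$-refined grids, arXiv:2010.00881.

\bibitem{LLZ} Y.-J. Lee, W. Leng and C.-S. Zhang, A scalable auxiliary space preconditioner for high-order finite element methods, arXiv:1204.2586.

\bibitem{MS} R. Mu\~noz-Sola, Polynomial liftings on a tetrahedron and applications to the $h$-$p$ version of the finite element method in three dimensions, \emph{SIAM J. Numer. Anal.} 34 (1997), 282--314.

\bibitem{Oswald} P. Oswald, On the convergence rate of SOR: a worst case estimate, \emph{Computing} 52 (1994), 245--255.

\bibitem{OZ} P. Oswald and W. Zhou, Random reordering in SOR-type methods, \emph{Numer. Math.} 135 (2017), 1207--1220.

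\bibitem{PW} L. F. Pavarino and O. B. Widlund, A polylogarithmic bound for an iterative substructuring method for spectral elements in three dimensions, \emph{SIAM J. Numer. Anal.} 33 (1996), 1303--1335.

\bibitem{Pazner} W. Pazner, The high-order finite element Duffy de Rham complex and low-order-refined preconditioning, arXiv:2604.00148.

\bibitem{RW} T. Rusten and R. Winther, A preconditioned iterative method for saddlepoint problems, \emph{SIAM J. Matrix Anal. Appl.} 13 (1992), 887--904.

\bibitem{SMPZ} J. Sch\"oberl, J. M. Melenk, C. Pechstein and S. Zaglmayr, Additive Schwarz preconditioning for $p$-version triangular and tetrahedral finite elements, \emph{IMA J. Numer. Anal.} 28 (2008), 1--24.

\bibitem{SZ} L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, \emph{Math. Comp.} 54 (1990), 483--493.

\bibitem{SC} S. J. Sherwin and M. Casarin, Low-energy basis preconditioning for elliptic substructured solvers based on unstructured spectral/$hp$ element discretization, \emph{J. Comput. Phys.} 171 (2001), 394--417.

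\bibitem{Xu} J. Xu, The auxiliary space method and optimal multigrid preconditioning techniques for unstructured grids, \emph{Computing} 56 (1996), 215--235.

\bibitem{XZ} J. Xu and L. Zikatanov, The method of alternating projections and the method of subspace corrections in Hilbert space, \emph{J. Amer. Math. Soc.} 15 (2002), 573--597.

\end{thebibliography}

\end{document}
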